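# Elementary Proofs for Dirty Tape Channels and "Joint Writing on Dirty Paper and Dirty Tape"

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give short proofs of the two principal theorems of Khosravi-Farsani, Akhbari and Aref on Gaussian channels with interference $S$ known to the transmitters. The first theorem says that, on the *Dirty Tape Channel* (DTC), linear compensation is optimal among the assignments $X=f(U,S)$ for which $(X+\beta S,U)$ is independent of $S$ for some real $\beta$. We show that this hypothesis already forces $X=\varphi(U)-\beta S$, so the entropy power inequality is not needed. The second theorem is an achievable region for the two-user Gaussian multiple access channel in which one transmitter knows $S$ noncausally and the other causally. We obtain the whole region directly from the volumes of balls, Pythagoras' theorem and the weak law of large numbers. No discrete coding theorem, typicality lemma or quantization is used. The region for two causal transmitters follows from the same construction.

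## I. Introduction

The study of transmitters that observe the channel state goes back to Shannon [1] for causal observation, and to Gelfand and Pinsker [2] for noncausal observation. The Gaussian model is

$$Y=X+S+Z,\tag{1}$$

where the input $X$ has power $P$, the interference $S$ has variance $P_s$, and the noise $Z$ has variance $P_z$. Costa [3] showed that interference known noncausally ("*dirty paper*") costs no capacity. For interference known causally ("*dirty tape*"), Willems [4] proposed the *compensation strategy* $X=U-\beta S$, whose rate is

$$C_1(P)=\max_{0\le\beta\le\sqrt{P/P_s}}\ \frac12\log\left(1+\frac{P-\beta^2P_s}{(1-\beta)^2P_s+P_z}\right).\tag{2}$$

Erez, Shamai and Zamir [5] obtained other lower bounds with lattice strategies.

Khosravi-Farsani, Akhbari and Aref [6] have two principal results. The first [6, Theorem 2] is that $I(U;Y)\le C_1(P)$ under an independence condition. Its proof combines the maximum entropy theorem with a conditional entropy power inequality. The second [6, Theorem 5] is a rate region for the Multiple Access Channel (MAC) with one noncausal and one causal transmitter, a setting they call "*joint writing on dirty paper and dirty tape*." For this result they sketch a finite-alphabet coding theorem by strong typicality, eliminate the bin rate, assert the extension to power-constrained real inputs, and evaluate the mutual informations.

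The closest earlier result is due to Kotagiri and Laneman [7]. Once the causal transmitter subtracts $\beta S$, the channel becomes their MAC with one informed encoder. Their Gaussian inner bound also passes through finite alphabets and an extension to continuous ones. The shortest proof we know of single-user Gelfand–Pinsker achievability on general alphabets is that of Li and Anantharam [8], which rests on their Poisson matching lemma. Single-user coding with successive decoding does not directly give the region of [6] (see Remark 1 in Section III-C), and the general network version of the method [9] is stated for finite alphabets. A joint decoder must deal with the dependence between the codebook and the index that the informed encoder selects. Lapidoth and Tinguely [10] and Minero, Lim and Kim [11, Lemma 1] treat this kind of dependence by dedicated arguments.

In this paper we prove both results of [6] in full, without citing any coding theorem. For the first, one conditional expectation shows that the hypothesis admits only compensation, after which the channel is an ordinary Gaussian channel. For the second, we draw the codewords uniformly from balls and decode by three distance tests. The three rate bounds are then ratios of radii, computed in $\mathbb R^4$. The dependence problem is settled by one observation: deleting a codeword that was not used does not change the channel output.

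Several ingredients are borrowed. The assignments $X_1=U_1-\alpha S$ and $X_2=U_2-\beta S$ are those of Costa and Willems, combined as in [6], and binning is from [2]. Scattering codewords uniformly over a large domain and comparing volumes is the geometric explanation of single-user dirty paper coding given by Tse and Viswanath [12, Ch. 10]; lattice counterparts appear in [5], [13]. Leaving out one sample is a standard device in probability. Our contribution is to combine these into a short and complete two-user proof, and to identify what the independence condition means.

Section II fixes the models, and Section III contains the theorems and their proofs.

## II. Channel Models and Definitions

Logarithms are natural. Vectors in $\mathbb R^n$ are set in bold and carry the normalized inner product and norm

$$\langle\mathbf a,\mathbf b\rangle=\frac1n\sum_{t=1}^na_tb_t,\qquad \|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle .$$

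We write $\mathcal B(r)$ for the ball of radius $r$ about the origin in this norm, and $o_P(1)$ for a quantity that tends to zero in probability as $n\to\infty$.

*Definition 1:* The Gaussian MAC with interference is

$$\mathbf Y=\mathbf X_1+\mathbf X_2+\mathbf S+\mathbf Z,\tag{3}$$

where $\mathbf S$ and $\mathbf Z$ are independent, with i.i.d. $\mathcal N(0,P_s)$ and $\mathcal N(0,P_z)$ entries. The inputs obey $\mathbb E\|\mathbf X_i\|^2\le P_i$. We take $P_1,P_2,P_z>0$ and $P_s\ge0$.

*Definition 2:* A length-$n$ code of rate $(R_1,R_2)$ carries two independent uniform messages, also independent of $(\mathbf S,\mathbf Z)$, from sets of sizes $M_i=\lceil e^{nR_i}\rceil$. At time $t$, a *noncausal* transmitter sends a function of its message and $\mathbf S$. A *causal* transmitter sends a function of its message and $S_1,\dots,S_t$. The receiver estimates both messages from $\mathbf Y$ alone. The *achievable* pairs form the closure of the set of pairs that admit codes whose average error probability tends to zero.

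## III. Main Results

Section III-A treats the single user DTC, Section III-B two causal transmitters, and Section III-C joint writing.

*III-A) The single user DTC:*

Consider (1) with $S\sim\mathcal N(0,P_s)$, $Z\sim\mathcal N(0,P_z)$ and $P_s,P_z>0$. Let $U$ be an auxiliary random variable, with $Z$ independent of $(U,S)$. The next theorem contains Theorems 1 and 2 of [6].

*Theorem 1:* Let $X=f(U,S)$, with $f$ measurable and $\mathbb E[X^2]\le P$. Suppose that $(X+\beta S,U)$ is independent of $S$ for some real $\beta$. Then $X=\varphi(U)-\beta S$ almost surely for some function $\varphi$, and $I(U;Y)\le C_1(P)$.

*Proof:* Put $V=X+\beta S$. Since $V$ is a function of $(U,S)$, and $S$ is independent of $(U,V)$,

$$V=\mathbb E[V\mid U,S]=\mathbb E[V\mid U]=:\varphi(U).\tag{4}$$

Hence, given $U$, the output $Y=V+(1-\beta)S+Z$ has law $\mathcal N(V,\sigma^2)$, where $\sigma^2=(1-\beta)^2P_s+P_z$. Independence also gives

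$$0\le q:=\mathbb E[V^2]=\mathbb E[X^2]-\beta^2P_s\le P-\beta^2P_s .$$

Let $G=\mathcal N(0,\sigma^2+q)$. Relative entropy is nonnegative, so

$$\begin{aligned}
I(U;Y)&=\mathbb E\,D\big(\mathcal N(V,\sigma^2)\,\|\,G\big)-D(P_Y\|G)\\
&\le\frac12\log\frac{\sigma^2+q}{\sigma^2}+\frac{\mathbb E[V^2]-q}{2(\sigma^2+q)}
\ \le\ \frac12\log\left(1+\frac{P-\beta^2P_s}{(1-\beta)^2P_s+P_z}\right).
\end{aligned}\tag{5}$$

Replacing $\beta$ by $|\beta|\le\sqrt{P/P_s}$ cannot decrease the last expression, which is therefore at most $C_1(P)$. ∎

*Remark:* The bound is attained by $X=U-\beta S$, with $\beta$ the maximizer in (2) and $U\sim\mathcal N(0,P-\beta^2P_s)$ independent of $S$. The computation (5) is the textbook bound for the Gaussian channel. The point is (4), which shows that the hypothesis allows no nonlinearity in $S$.

*III-B) The multiple access DTC:*

The following is [6, Theorem 3]. Compensation reduces it to the classical Gaussian MAC, which is the case $P_s=0$ of the construction in Section III-C.

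*Theorem 2:* Let both transmitters in (3) be causal. Let $\beta_1,\beta_2$ be real with $Q_i:=P_i-\beta_i^2P_s\ge0$, and put $N=(1-\beta_1-\beta_2)^2P_s+P_z$. Then every nonnegative pair satisfying

$$R_i\le\frac12\log\left(1+\frac{Q_i}{N}\right)\quad(i=1,2),\qquad R_1+R_2\le\frac12\log\left(1+\frac{Q_1+Q_2}{N}\right)\tag{6}$$

is achievable.

*Proof:* By closure we may shrink the $\beta_i$ slightly and assume $Q_i>0$. Take a code for the interference-free MAC with powers $Q_1,Q_2$ and noise variance $N$. Theorem 3 below, with zero interference and $\alpha=\beta=0$, supplies such codes for the region (6). Let transmitter $i$ send its codeword minus $\beta_i\mathbf S$. This is causal and uses power at most $Q_i+\beta_i^2P_s=P_i$. The receiver sees the two codewords in i.i.d. Gaussian noise of variance $N$. ∎

*III-C) Joint writing on dirty paper and dirty tape:*

For real $\alpha,\beta$ define

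$$\begin{aligned}
Q&=P_2-\beta^2P_s, & T&=P_1+(1-\beta)^2P_s+P_z,\\
\kappa&=1+\alpha^2P_s/P_1,\qquad & \Delta&=(1-\alpha-\beta)^2P_s+\kappa P_z .
\end{aligned}$$

Since $T+Q=P_1+P_2+(1-2\beta)P_s+P_z$, the next statement is exactly [6, Theorem 5].

*Theorem 3:* In (3), let transmitter 1 be noncausal and transmitter 2 causal. For every real $\alpha$ and every real $\beta$ with $Q\ge0$, all nonnegative pairs satisfying

$$\begin{aligned}
R_1&\le A_1:=\tfrac12\log(T/\Delta),\\
R_2&\le A_2:=\tfrac12\log(1+\kappa Q/\Delta),\\
R_1+R_2&\le A_{12}:=\tfrac12\log\big((T+Q)/\Delta\big)
\end{aligned}\tag{7}$$

are achievable.

*Proof:* We first dispose of the boundary cases. If $A_1<0$, the region is empty. If $A_1=0$, its points have $R_1=0$ and $R_2\le\frac12\log(1+Q/T)$. They also satisfy (7) with $\alpha=0$, where $\Delta=T-P_1$ and so $A_1>0$. The case $A_1>0$, $Q=0$ is a limit of cases with $Q>0$, obtained by shrinking $\beta$. By closure, we may therefore assume that $Q>0$ and that all three inequalities in (7) are strict.

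*Three distances.* In $\mathbb R^4$, take orthogonal vectors $x,s,v,z$ of squared lengths $P_1,P_s,Q,P_z$, and set

$$u=x+\alpha s,\qquad g=x+(1-\beta)s+z,\qquad y=v+g .$$

Then $v$ is orthogonal to $u$ and $g$, and direct expansion gives

$$|u|^2=\kappa P_1,\qquad |g|^2=T,\qquad |u|^2|g|^2-(u\cdot g)^2=P_1\Delta .$$

Choose real $a,b,c,d$ minimizing the distances

$$\delta_1=|u-a(y-v)|,\qquad \delta_2=|v-by-cu|,\qquad \delta_3=|v-dy| .\tag{8}$$

By Pythagoras' theorem, $\delta_1^2=P_1\Delta/T$ and $\delta_3^2=QT/(Q+T)$. The distance $\delta_2$ is computed like $\delta_3$, with $g$ replaced by its component orthogonal to $u$. That component has squared length $\Delta/\kappa$, so $\delta_2^2=Q\Delta/(\kappa Q+\Delta)$. Thus

$$\frac{\delta_1}{\sqrt{P_1}}=e^{-A_1},\qquad \frac{\delta_2}{\sqrt Q}=e^{-A_2},\qquad \frac{\delta_1\delta_3}{\sqrt{P_1Q}}=e^{-A_{12}} .\tag{9}$$

Fix $\epsilon>0$ and put $r_j=e^{\epsilon}\delta_j$.

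*Codebook.* Let

$$\rho=\sqrt{P_1}+|\alpha|\big(\sqrt{P_s}+1\big),\qquad p=\big(\sqrt{P_1}/\rho\big)^n,\qquad L=\lceil n/p\rceil\le 2n/p .$$

Draw $M_1L$ points $\mathbf u_i$ uniformly from $\mathcal B(\rho)$ and $M_2$ points $\mathbf v_k$ uniformly from $\mathcal B(\sqrt Q)$, all independently. Split the indices $i=1,\dots,M_1L$ into $M_1$ fixed bins of size $L$, one for each message of transmitter 1.

*Encoding.* Suppose that $\|\mathbf S\|\le\sqrt{P_s}+1$ and that the bin of transmitter 1 contains a point within distance $\sqrt{P_1}$ of $\alpha\mathbf S$. Transmitter 1 then takes the first such index $J$ and sends $\mathbf X_1=\mathbf u_J-\alpha\mathbf S$. Otherwise it sets $J=0$ and sends $\mathbf X_1=\mathbf 0$.

Transmitter 2, holding message $m$, sends $\mathbf X_2=\mathbf v_m-\beta\mathbf S$, which is causal. Every codebook meets the power constraints, because $\|\mathbf X_1\|^2\le P_1$ and $\mathbb E\|\mathbf X_2\|^2=\|\mathbf v_m\|^2+\beta^2P_s\le P_2$.

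*Decoding.* Say that a pair $(i,k)$ *passes* if

$$\|\mathbf u_i-a(\mathbf Y-\mathbf v_k)\|\le r_1,\qquad \|\mathbf v_k-b\mathbf Y-c\mathbf u_i\|\le r_2,\qquad \|\mathbf v_k-d\mathbf Y\|\le r_3 .\tag{10}$$

If exactly one pair passes, the receiver outputs the bin of $i$ and the index $k$.

We now fix the two messages, write $\mathbf V=\mathbf v_m$, and average over the codebook.

*Encoding succeeds.* When $\|\mathbf S\|\le\sqrt{P_s}+1$, the ball of radius $\sqrt{P_1}$ about $\alpha\mathbf S$ lies inside $\mathcal B(\rho)$, so each $\mathbf u_i$ falls in it with probability $p$. Since $(1-p)^L\le e^{-n}$,

$$\Pr(J=0)\le\Pr\big(\|\mathbf S\|>\sqrt{P_s}+1\big)+e^{-n}\to0 .$$

*The true pair passes.* Given $(\mathbf S,\mathbf V,\mathbf Z,J)$, the vector $\mathbf X_1$ is either zero or uniform in $\mathcal B(\sqrt{P_1})$. Given $(\mathbf S,\mathbf Z)$, the vector $\mathbf V$ is uniform in $\mathcal B(\sqrt Q)$. A rotation-invariant vector $\mathbf W$ satisfies $\mathbb E\langle\mathbf W,\mathbf h\rangle^2=\|\mathbf h\|^2\,\mathbb E\|\mathbf W\|^2/n$ for fixed $\mathbf h$. Hence the inner products of $\mathbf X_1$ with $\mathbf S,\mathbf V,\mathbf Z$, and of $\mathbf V$ with $\mathbf S,\mathbf Z$, are $o_P(1)$.

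The weak law of large numbers gives $\langle\mathbf S,\mathbf Z\rangle\to0$, $\|\mathbf S\|^2\to P_s$ and $\|\mathbf Z\|^2\to P_z$. Expanding the square, for any fixed coefficients we get

$$\|\lambda_1\mathbf X_1+\lambda_2\mathbf S+\lambda_3\mathbf V+\lambda_4\mathbf Z\|^2\le|\lambda_1x+\lambda_2s+\lambda_3v+\lambda_4z|^2+o_P(1).\tag{11}$$

When $J\ne0$, we have $\mathbf u_J=\mathbf X_1+\alpha\mathbf S$ and $\mathbf Y=\mathbf V+\mathbf X_1+(1-\beta)\mathbf S+\mathbf Z$. These are the same combinations that define $u$ and $y$. By (8) and (11), the three norms in (10) for the pair $(J,m)$ are at most $\delta_j+o_P(1)$. Since $\delta_j<r_j$, this pair passes with probability tending to one.

*No other pair passes.* A uniform point of $\mathcal B(R)$ lies within distance $r$ of an independent random point with probability at most $(r/R)^n$, the ratio of the two volumes.

Let $\mathbf Y^{(i)}$ be the output that would result, with everything else unchanged, if transmitter 1 ignored the codeword $\mathbf u_i$. Then

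$$\mathbf Y=\mathbf Y^{(i)}\quad\text{whenever }J\ne i .\tag{12}$$

Moreover, $\mathbf u_i$, the points $\mathbf v_k$ with $k\ne m$, and the pair $(\mathbf Y^{(i)},\mathbf V)$ are mutually independent. To bound the probability that $J\neq i$ and $(i,k)$ passes, we may therefore replace $\mathbf Y$ by $\mathbf Y^{(i)}$ in (10) and then drop the condition $J\ne i$. There are three kinds of wrong pair.

1) $i\ne J$ and $k=m$. The first test puts $\mathbf u_i$ within $r_1$ of $a(\mathbf Y^{(i)}-\mathbf V)$. For each $i$, this has probability at most $(r_1/\rho)^n$.

2) $i=J$ and $k\ne m$. The point $\mathbf v_k$ is independent of $(J,\mathbf u_J,\mathbf Y)$. For each $k$, the second test holds with probability at most $(r_2/\sqrt Q)^n$.

3) $i\ne J$ and $k\ne m$. The third test puts $\mathbf v_k$ within $r_3$ of $d\mathbf Y^{(i)}$. Given $\mathbf v_k$ and $\mathbf Y^{(i)}$, the first test puts $\mathbf u_i$ in a fixed ball of radius $r_1$. For each $(i,k)$, both hold with probability at most $(r_3/\sqrt Q)^n(r_1/\rho)^n$.

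Sum these bounds, using $L\rho^{-n}\le2nP_1^{-n/2}$ and (9). The radius $\rho$ cancels, and the probability that some wrong pair passes is at most

$$2nM_1e^{-n(A_1-\epsilon)}+M_2e^{-n(A_2-\epsilon)}+2nM_1M_2e^{-n(A_{12}-2\epsilon)} .\tag{13}$$

For small enough $\epsilon$ this tends to zero, since the inequalities in (7) are strict. All the estimates are uniform in the messages. Some sequence of codebooks therefore has vanishing average error probability. ∎

*Remarks:*

1) The corner of (7) that corresponds to decoding transmitter 1 first has
$$R_1=A_{12}-A_2=\frac12\log\frac{T+Q}{\Delta+\kappa Q}.$$
This is negative when $\kappa>1$ and $P_2$ is large. At such $(\alpha,\beta)$ one cannot time-share between two successive decoders at the two corners. The joint decoder (10) needs no case distinction.

2) The proof uses only that $\mathbf S$ and $\mathbf Z$ are independent i.i.d. sequences with mean zero and variances $P_s$ and $P_z$. Theorems 2 and 3 therefore hold under these assumptions alone. Robustness of this kind is known for nearest neighbor decoding [14] and for single-user dirty paper coding [15].

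3) Theorem 3 also holds if the power constraints must be met in every block. Transmitter 1 already meets its constraint. For transmitter 2, design the code for a slightly smaller $P_2$, and let it fall silent as soon as its next symbol would exceed the energy $nP_2$. This rule is causal, and by (11) it takes effect with vanishing probability.
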